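# Privacy for Free in Agnostic Learning under Every Marginal

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time differentially private algorithm for $L_1$ regression that works under an arbitrary, unknown distribution. With $D$ features, it reaches excess loss $\alpha$ from $\widetilde O\big((D/\alpha^2+D/(\alpha\varepsilon))\log R\big)$ examples, where $R$ bounds the norms of the features and of the competing weight vector. This is optimal up to logarithmic factors, and some dependence on $R$ is necessary. As a consequence, agnostic learning by polynomial regression can be made private for any concept class, without knowing the marginal, from a sample nearly linear in the number of monomials.

## 1 Introduction

An agnostic learner for a class $\mathcal C$ receives examples from a distribution $P$ with arbitrary labels. It must return a classifier with error at most $\mathrm{OPT}+\alpha$, where $\mathrm{OPT}$ is the least error in $\mathcal C$. The main general method for doing this efficiently is the $L_1$ polynomial regression of Kalai et al. (2008). If polynomials with $D$ monomials approximate $\mathcal C$ under the marginal, then $\widetilde O(D/\alpha^2)$ examples suffice. The method does not need to know the marginal, because it is invariant under a change of basis.

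Differential privacy (DP) disturbs this invariance. Standard private optimizers pay polynomially for the norms of the features and of the weights (Bassily et al., 2014, 2019), so the basis matters. Racca, Sanyal and Singhal (2026) obtained private agnostic learners for halfspaces by working in a basis that is orthonormal for a *known* Gaussian or log-concave marginal. They asked how to dispense with this knowledge, how to go beyond halfspaces, and what overhead privacy must have.

The natural remedies are costly. Learning an orthonormal basis privately is a covariance estimation problem, which needs about $D^{3/2}$ examples even for Gaussian features (Kamath et al., 2022; Narayanan, 2024). The exponential mechanism applied to a clipped loss avoids this cost, but it must sample from a non-convex objective. Brown et al. (2024) give an efficient least-squares estimator with nearly linear sample size, but it is accurate only on datasets whose leverage scores and residuals are all small. This leaves the following question.

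> *Can an efficient private algorithm match the sample complexity of non-private $L_1$ regression when both the marginal and the labels are arbitrary and unknown?*

### Our Results

The answer is yes, up to logarithmic factors. Table 1 gives the comparison. The notation $\widetilde O$ hides factors polylogarithmic in $D$, $1/\alpha$, $1/\beta$, $1/\varepsilon$, $1/\delta$ and $\log R$, where $\beta$ is the failure probability.

| Algorithm | Marginal | Time | Sample complexity $\widetilde O(\cdot)$ |
|---|---|---|---|
| Racca et al. | standard Gaussian | polynomial | $\frac D{\alpha^2}+\frac D{\alpha\varepsilon}$ |
| Racca et al. | known log-concave | polynomial | $\frac D{\alpha^2}+\frac D{\alpha^{3/2}\varepsilon}$ |
| Private convex optimization | arbitrary | polynomial | $\frac{R^4}{\alpha^2}+\frac{R^2\sqrt D}{\alpha\varepsilon}$ |
| Exponential mechanism | arbitrary | exponential in $D$ | $\frac D{\alpha^2}+\frac{D\log R}{\alpha\varepsilon}$ |
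| **Theorem 2.1** | **arbitrary** | **polynomial** | $\big(\frac D{\alpha^2}+\frac D{\alpha\varepsilon}\big)\log R$ |

*Table 1. The first two rows concern polynomial features and compete with halfspaces. The others compete with every weight vector of norm at most $R$, on features of norm at most $R$.*

**Regression.** Theorem 2.1 gives the last row. It also covers the squared loss with bounded labels. It assumes nothing about the covariance, the tails or the residuals beyond the bound $R$, which enters only logarithmically.

**Agnostic learning.** Theorem 4.1 turns $L_1$ approximators for any class into a private agnostic learner. For log-concave marginals, the standard monomials serve as a single basis for all distributions and all classes (Corollary 4.2).

**Lower bounds.** Theorem 5.1 shows that regression needs both $D/\alpha^2$ and $D/(\alpha\varepsilon)$ examples. It also needs $\Omega(\log^*R)$ examples, already for $D=2$.

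**Remark 1 (technique).** We run gradient descent preconditioned by the empirical covariance, and we never publish an estimate of that matrix. Examples with too much influence must be discarded. Each removal changes the influence of the others, so one example could start a long cascade. We therefore randomize the removals, and prove that the *entire history of removals of the other examples* is private. Conditioned on this history, two neighboring executions differ by a single rank-one term.

**Remark 2 (scope).** The predictor is improper: it is a short decision list of clipped linear functions. Our bounds contain powers of $\log D$ that those of Racca et al. do not, so theirs can be smaller when the marginal is known. We do not address their proper and semi-agnostic learners.

**Notation.** An algorithm is $(\varepsilon,\delta)$-DP if its output laws $\mathsf P,\mathsf Q$ on neighboring datasets satisfy $\mathsf P(E)\le e^\varepsilon \mathsf Q(E)+\delta$ for all events $E$. Their total variation distance is then at most $\varepsilon+\delta$. Neighbors differ by replacing one example, unless we specify addition or removal. Running time counts real arithmetic operations and draws from standard distributions. The letters $C,C_1$ denote large universal constants, and $[z]$ is $z$ clipped to $[-1,1]$.

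## 2 Private Regression under Arbitrary Marginals

Call a loss $\ell(z,y)$ *admissible* if it is convex and $1$-Lipschitz in $z$ and
$$\ell(0,y)\le1,\qquad \ell(z,y)\ge\max\{0,|z|-2\},\qquad \ell([z],y)\le\ell(z,y).$$
Predictions in $[-1,1]$ then have loss at most $2$. For $y\in[-1,1]$, the absolute loss $|z-y|$ is admissible. So is the Huber loss, which equals $(z-y)^2/4$ for $|z-y|\le2$ and $|z-y|-1$ otherwise. The Huber loss never exceeds $(z-y)^2/4$ and agrees with it on $[-1,1]$, so our guarantee also holds for least squares.

**Theorem 2.1 (DP regression under every marginal).** *Let $\ell$ be admissible, let $\alpha,\beta,\varepsilon,\delta\in(0,1/2]$, and let $R\ge2$. There is an $(\varepsilon,\delta)$-DP algorithm with the following guarantee. Let $P$ be any distribution of examples $(x,y)$ with $x\in\mathbb R^D$ and $\|x\|\le R$. Given*
$$n=\widetilde O\left(\Big(\frac D{\alpha^2}+\frac D{\alpha\varepsilon}\Big)\log R\right)$$
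*independent examples, it runs in time $\mathrm{poly}(n)$ and returns $h:\mathbb R^D\to[-1,1]$ such that, with probability at least $1-\beta$,*
$$\mathbb E_P\,\ell(h(x),y)\le\min_{\|u\|\le R}\mathbb E_P\,\ell(\langle u,x\rangle,y)+\alpha .$$

We first prove a guarantee for a fixed dataset of $n\ge2$ examples. Write $\ell_i(u)=\ell(\langle u,x_i\rangle,y_i)$ and $L_A(u)=\sum_{i\in A}\ell_i(u)$. Set
$$\bar D=D\log(1+nR^4),\qquad \lambda=\lceil C\log(n/\delta)\rceil,\qquad \nu=(\delta/n)^{10}.$$
The main ingredient is a subroutine that may abstain on a constant fraction of its input. We construct it in Section 3.

**Proposition 2.2 (partial regression).** *Let $\theta\ge1/n$ satisfy $\varepsilon_\theta:=C_1\lambda^3\sqrt\theta\le1/10$. On lists of at most $n$ examples, the algorithm $\mathsf{Partial}_\theta$ is $(\varepsilon_\theta,\nu)$-DP under addition or removal and runs in time $\mathrm{poly}(n,D)$. It outputs a region $K\subseteq\mathbb R^D$ with an efficient membership test, and a vector $W$. For every list $S$ of $m\le n$ examples with $\|x_i\|\le R$, and every $u$ with $\|u\|\le R$,*
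$$\mathbb E\,\#\{i:x_i\notin K\}\le \frac m8+\frac{5\bar D}\theta,\tag{1}$$
$$\mathbb E\sum_{i:\,x_i\in K}\Big(\ell\big([\langle W,x_i\rangle],y_i\big)-\ell_i(u)\Big)\le\varepsilon_\theta\big(m+L_S(u)\big)+\frac D{\sqrt\theta}.\tag{2}$$

### 2.1 The Algorithm

We apply the subroutine repeatedly to the examples that remain uncovered. Later stages have fewer examples, so they can tolerate a larger relative error. Subsampling keeps their privacy cost from growing.

> **Algorithm 1: private regression**
>
> 1. Set $F=C\big(\sqrt{n\bar D}+\lambda^4\bar D/\varepsilon\big)$. For $j\ge0$, set
> $$n_j=2^{-j}n,\qquad \theta_j=(F/n_j)^2,\qquad \pi_j=40\bar Dn_j/F^2 .$$
> Let $J$ be the first $j$ with $\varepsilon_{\theta_j}>1/10$. Let $U_0=\{1,\dots,n\}$.
> 2. For $j=0,\dots,J-1$:
>    - Sample each index of $U_j$ independently with probability $\pi_j$.
>    - Run $\mathsf{Partial}_{\theta_j}$ on the sampled examples to get $(K^j,W^j)$.
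>    - Set $U_{j+1}=\{i\in U_j:x_i\notin K^j\}$.
> 3. Return $h(x)=[\langle W^j,x\rangle]$, where $j$ is the first index with $x\in K^j$. If there is none, $h(x)=0$.

### 2.2 Analysis

**Proposition 2.3.** *Algorithm 1 is $(\varepsilon,\delta)$-DP. For every dataset $S$ with $\|x_i\|\le R$ and every $\|u\|\le R$,*
$$\mathbb E\sum_{i=1}^n\ell(h(x_i),y_i)\le L_S(u)+O\Big(\lambda^4\sqrt{n\bar D}+\lambda^8\bar D/\varepsilon\Big).$$

*Proof.* Write $\varepsilon_j=\varepsilon_{\theta_j}$. The choice of $F$ gives $\pi_j\le1$, $\theta_j\ge1/n$ and $J\le\lambda$.

Given the earlier outputs, membership of $i$ in $U_j$ depends only on $x_i$. By Fact B.1, stage $j$ is $(2\pi_j\varepsilon_j,\nu)$-DP under addition or removal. Here $\pi_j\varepsilon_j=40C_1\lambda^3\bar D/F\le\varepsilon/(4\lambda)$. Composing the stages, and viewing a replacement as a removal followed by an addition, proves privacy.

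For accuracy, condition on the stages before $j$ and fix $i\in U_j$. Conditioning further on $i$ being sampled changes the law of $(K^j,W^j)$ by at most $\varepsilon_j+\nu\le2\varepsilon_j$ in total variation. Hence any function $\phi_i$ of this output, with range of length $b_i$, satisfies
$$\mathbb E\,\phi_i\le\pi_j^{-1}\,\mathbb E\big[\phi_i\mathbf 1\{i\text{ is sampled}\}\big]+2\varepsilon_jb_i.\tag{3}$$

Take $\phi_i=\mathbf 1\{x_i\notin K^j\}$, sum over $i$, and apply (1). We get
$$\mathbb E|U_{j+1}|\le\Big(\frac18+\frac15\Big)\mathbb E|U_j|+\frac{n_j}8 .$$
By induction, $\mathbb E|U_j|\le n_j$ for all $j\le J$.

Next take $\phi_i=\mathbf 1\{x_i\in K^j\}\big(\ell([\langle W^j,x_i\rangle],y_i)-\ell_i(u)\big)$, for which $b_i\le2+\ell_i(u)$. By (2) and (3), the expected excess loss on $U_j\setminus U_{j+1}$ is at most
$$5\varepsilon_j\big(n_j+\mathbb E L_{U_j}(u)\big)+F.\tag{4}$$

Let $j^\star$ be the first $j<J$ with $\mathbb EL_{U_j}(u)>2n_j$, and let $j^\star=J$ if there is none. For $j<j^\star$, the bound (4) is $O(\lambda^3F)$. On $U_{j^\star}$, the expected loss of $h$ is at most $2n_{j^\star}$. This is less than the expected loss of $u$ there if $j^\star<J$, and it is $O(\lambda^3F)$ if $j^\star=J$. The total excess is therefore $O(\lambda^4F)$. ∎

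*Proof of Theorem 2.1.* By rescaling, it suffices to reach excess loss $O(\alpha)$ for $\alpha$ below a small constant. Let $u$ attain the minimum population loss $L^\star$. Comparing with the zero vector gives $L^\star\le1$. Put $\varepsilon'=\min\{\varepsilon,\alpha\}$ and $\delta'=\min\{\delta,\alpha/100\}$.

Consider a block $S$ of $n'$ examples. A *trial* runs Algorithm 1 on $S$ with parameters $(\varepsilon'/8,\delta_1)$. It reports $h$, together with the average loss of $h$ on $S$ plus Laplace noise of scale $16/(\varepsilon'n')$. Select among trials by Fact B.2, with $\gamma=\alpha/300$ and $\delta_2=\delta'/2$. For $\delta_1=(\alpha\varepsilon'\delta')^C$, the result is $(\varepsilon',\delta')$-DP. By Proposition 2.3, some $n'=\widetilde O(D\log R/(\alpha\varepsilon'))$ makes the expected average excess loss of a trial at most $\alpha$.

By Fact B.3, $L_S(u)\le n'L^\star+1$ with probability at least $1/13$. For such a block, a trial has expected average loss at most $L^\star+2\alpha$. By Markov's inequality, its average loss is at most $L^\star+3\alpha$ with probability at least $\alpha/3$. With probability at least $0.9$, such a trial occurs and every Laplace variable has magnitude at most $\alpha$. By Fact B.4, the population and empirical losses of the selected predictor differ by $O(\alpha)$, except with probability $1/100$. Its population loss is thus $L^\star+O(\alpha)$ with probability at least $1/20$.

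Repeat this on $O(\log(1/\beta))$ disjoint blocks, and choose among the results on one more block by Fact B.5. The blocks are disjoint, so the whole procedure is $(\varepsilon,\delta)$-DP. It calls $\mathsf{Partial}$ polynomially many times. ∎

## 3 Private Partial Regression

This section proves Proposition 2.2. For a set $A$ of indices, define
$$H_A=R^{-2}I+\sum_{i\in A}x_ix_i^\top,\qquad\langle v,v'\rangle_A=v^\top H_Av',\qquad q_i(A)=x_i^\top H_A^{-1}x_i .$$
We write $\|\cdot\|_A$ for the associated norm and call $q_i(A)$ the *leverage* of $i$. It is at most $1$ for $i\in A$. When $A$ shrinks, norms decrease and leverages increase.

### 3.1 The Algorithm

The algorithm keeps a shrinking set $A$ of active indices. Its descent directions are least-squares fits $w_s$ to the subgradients on $A$. An example can influence these fits in two ways, and we use one removal rule for each.

The first way is large leverage. The following routine handles it.

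> **$\mathsf{Prune}(A)$.** Draw an element of $A\cup\{\mathsf{stop}\}$ with probability proportional to its weight. The weight of $\mathsf{stop}$ is $1$, and the weight of $i$ is
> $$\exp\big(\lambda(\min\{q_i(A)/\theta,\,3\}-2)\big).$$
> If $\mathsf{stop}$ is drawn, return $A$. Otherwise remove the drawn index, recompute the weights, and repeat.

The second way is a large fitted value $\langle w_s,x_i\rangle$. We control this only on average over time. There are $T=\lceil1/\theta\rceil$ rounds of $n$ steps each, so $M=nT$ steps in all. The *energy* of $x$ on a set $I$ of steps is
$$E_I(x)=\frac1M\sum_{s\in I}\langle w_s,x\rangle^2 .$$
We audit it on the dyadic intervals $\{a2^b+1,\dots,(a+1)2^b\}$.

Both kinds of removal are secret, yet the predictor must know where to abstain. Each round therefore releases random sketches of the leverage and the energy. These define a public region that excludes the removed examples.

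> **Algorithm 2: $\mathsf{Partial}_\theta$**
>
> Set $\eta=T^{-1/2}$, $W_1=0$ and $K_1=\mathbb R^D$. Let $A$ contain all input indices. For $r=1,\dots,T$:
>
> 1. For $i\in A$, let $a_i\in[-1,1]$ be a fixed subgradient of $\ell(\cdot,y_i)$ at $\langle W_r,x_i\rangle$.
> 2. For each step $s$ in $I_r=\{(r-1)n+1,\dots,rn\}$:
>    - **Fit.** Set $A\leftarrow\mathsf{Prune}(A)$, $A_s=A$, and $w_s=H_A^{-1}\sum_{i\in A}a_ix_i$.
>    - **Audit.** For each $i\in A_s$ and each dyadic interval $I$ ending at $s$, draw $Y_{i,I}\sim\mathcal N(\sqrt{E_I(x_i)},1)$. Remove $i$ from $A$ if one of these exceeds $10\lambda$.
> 3. **Release.** Draw independent $\xi_r,f_{r,k},\xi_{r,k}\sim\mathcal N(0,(\theta H_{A_{rn}})^{-1})$ and $\gamma_{s,k}\sim\mathcal N(0,1)$, for $k=1,\dots,\lambda$. Release the vectors $f_{r,k}$ and
> $$W_{r+1}=W_r-\eta\Big(\frac1n\sum_{s\in I_r}w_s+\xi_r\Big),\qquad g_{r,k}=\frac1{\sqrt n}\sum_{s\in I_r}\gamma_{s,k}w_s+\xi_{r,k}.$$
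> 4. **Restrict.** Let $K_{r+1}$ consist of the $x\in K_r$ that pass three tests:
> $$|\langle W_{r+1},x\rangle|\le\lambda,\qquad\frac1\lambda\sum_k\langle f_{r,k},x\rangle^2\le\frac12,\qquad\frac1{\lambda T}\sum_{r'\le r}\sum_k\langle g_{r',k},x\rangle^2\le\lambda^2 .$$
> Remove from $A$ every $i$ with $x_i\notin K_{r+1}$.
>
> Return $(K_r,W_r)$ for a uniformly random $r\in\{1,\dots,T\}$.

We have $M\le n^2$, and all calls of $\mathsf{Prune}$ together make at most $M+n$ draws. The running time is therefore $\mathrm{poly}(n,D)$.

### 3.2 Accuracy

We treat removals as happening one at a time. We also track a running point $W$, which starts at $0$. It moves by $-(\eta/n)w_s$ after each fit and by $-\eta\xi_r$ at each release. Thus $W=W_r$ when round $r$ begins.

Since $\|w_s\|_{A_s}^2=\sum_{i\in A_s}a_i\langle w_s,x_i\rangle\le\sqrt m\,\|w_s\|_{A_s}$, we have
$$\|w_s\|_{A_s}^2\le m.\tag{5}$$
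Consider step $s\in I_r$, just before $W$ moves. Norms only decrease, so (5) gives $\|W-W_r\|_{A_s}\le\eta\sqrt m$. By Cauchy–Schwarz,
$$\sum_{i\in A_s}|\langle W-W_r,x_i\rangle|\le\eta m.\tag{6}$$
Convexity then gives, for every $v$,
$$\langle W-v,w_s\rangle_{A_s}=\sum_{i\in A_s}a_i\langle W-v,x_i\rangle\ge L_{A_s}(W_r)-L_{A_s}(v)-\eta m.\tag{7}$$

Let $e_i$ be the energy of $x_i$ on the steps with $i\in A_s$. By (5), $\sum_ie_i\le m$, and one step adds at most $m/M\le1$ to $e_i$.

Let $\mathcal E$ be the event that the following all hold.

- $\mathsf{Prune}$ never removes an index of leverage at most $\theta$. It never stops while an active index has leverage at least $3\theta$.
- Every $Y_{i,I}$ is within $\lambda$ of its mean.
- For every $r$ and every input index $i$, the averages over $k$ of $\langle f_{r,k},x_i\rangle^2$ and of $\langle g_{r,k},x_i\rangle^2$ are within a factor $2$ of their conditional means. These means are $q_i(A_{rn})/\theta$ and $TE_{I_r}(x_i)+q_i(A_{rn})/\theta$.

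A draw violates the first condition with probability at most $(n+1)e^{-\lambda}$. The other two conditions follow from Gaussian and $\chi^2_\lambda$ tail bounds. A union bound gives $\Pr[\mathcal E]\ge1-\nu$.

**Lemma 3.1.** *On $\mathcal E$, the following hold.*

1. *Every index has $e_i\le\lambda^3+1$.*
2. *If $i$ is removed in round $r$, then $x_i\notin K_{r+1}$.*
3. *When $i$ is removed, $|\langle W,x_i\rangle|>\lambda$, or $q_i(A)\ge\theta/4$, or $e_i\ge\lambda^2/4$.*

*Proof.* Suppose $i$ survives the audit at step $s$. Then $\{1,\dots,s\}$ is a union of at most $1+\log_2M$ dyadic intervals, each of energy at most $(11\lambda)^2$. Their total is at most $\lambda^3$. One further step adds at most $1$, which proves part 1.

An index pruned in round $r$ has $q_i(A_{rn})>\theta$, so it fails the second test. An index removed by an audit has $e_i\ge81\lambda^2$, so it fails the third test. This proves part 2, and also part 3 for these two kinds of removal.

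Finally, consider an index removed by a restriction. If it fails the first test, then $|\langle W,x_i\rangle|>\lambda$. If it fails the second, its leverage is at least $\theta/4$. If it fails the third, then $2(e_i+3)\ge\lambda^2$. ∎

*Proof of (1).* Every index with $x_i\notin K_r$ has been removed, so we count the three cases of Lemma 3.1(3).

Removing $i$ multiplies $\det H_A$ by $1-q_i(A)$. The total decrease of $\log\det H_A$ is at most $\bar D$. So at most $4\bar D/\theta$ removals have $q_i(A)\ge\theta/4$. Also, at most $4m/\lambda^2$ indices have $e_i\ge\lambda^2/4$.

For the remaining case, use the potential
$$\Psi=\min_v\Big\{L_A(v)+\tfrac12\|v-W\|_A^2\Big\}.$$
It is nonnegative and starts at most $m$. Let $\hat v$ be the current minimizer, so that $L_A(\hat v)\le L_A(W)$. We bound each change of $\Psi$ by keeping $\hat v$ fixed.

- *A fit.* By (6), (7) and the Lipschitz property, $\langle\hat v-W,w_s\rangle_A\le2\eta m$. So $\Psi$ rises by at most $2\eta^2m/n+\eta^2m/(2n^2)$. Over all steps this is at most $3m$.
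- *A release.* The noise is centered and $\mathbb E\|\xi_r\|_A^2\le D/\theta$. Over all rounds, the expected rise is at most $D/(2\theta)$.
- *A removal.* With $Z=\langle W,x_i\rangle$, the potential falls by at least $\min_z\{\ell(z,y_i)+(z-Z)^2/2\}\ge\max\{0,|Z|-5/2\}$.

The expected number of removals with $|Z|>\lambda$ is therefore at most $(8m+D/\theta)/\lambda$. Adding the three counts, and $\nu m$ for the failure of $\mathcal E$, proves (1). ∎

*Proof of (2).* Use the potential $\Phi=\frac12\|W\|_A^2-\langle W,u\rangle_A$, which starts at $0$. For the analysis, remove all surviving indices after the last round. The final potential is then at least $-\|u\|^2/(2R^2)\ge-1/2$. Let $Z_i$ be the value of $\langle W,x_i\rangle$ when $i$ is removed.

- *A fit* changes $\Phi$ by $-(\eta/n)\langle W-u,w_s\rangle_A+\eta^2\|w_s\|_A^2/(2n^2)$.
- *The releases* raise $\Phi$ by at most $D/(2\theta)$ in total expectation.
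- *Removing $i$* changes $\Phi$ by $Z_i\langle u,x_i\rangle-Z_i^2/2\le|Z_i|(\ell_i(u)+2)$.

Summing these changes and using (5) and (7) gives
$$\frac\eta n\,\mathbb E\sum_r\sum_{s\in I_r}\big(L_{A_s}(W_r)-L_{A_s}(u)\big)\le\frac12+2m+\frac D{2\theta}+\sum_i(\ell_i(u)+2)\,\mathbb E|Z_i|.\tag{8}$$

We claim that $\mathbb E|Z_i|\le\lambda^2$. When the last round of $i$ begins, $|\langle W,x_i\rangle|\le\lambda$. By Cauchy–Schwarz, the fits of that round move this value by at most $\sqrt{e_i}$ before $i$ is removed. Here $e_i\le\lambda^3+1$ on $\mathcal E$, and $e_i\le n$ always. The contribution of the release noise has second moment at most
$$\eta^2\sum_r\mathbb E\big[\langle\xi_r,x_i\rangle^2\mathbf 1\{i\in A_{rn}\}\big]\le3+\nu/\theta\le4 .$$
This proves the claim.

Divide (8) by $\eta T\ge\theta^{-1/2}$. The expected excess loss on $A_s$, averaged over all steps, is at most
$$O(\lambda^2\sqrt\theta)\big(m+L_S(u)\big)+D/\sqrt\theta.$$
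Clipping the predictions only lowers it. It remains to include, for $s\in I_r$, the indices with $x_i\in K_r$ and $i\notin A_s$. Each contributes at most $2$. On $\mathcal E$, each index does so in at most one round, by Lemma 3.1(2). This adds at most $2m/T+2\nu m$, and (2) follows. ∎

### 3.3 Privacy

Fix an example $*$. We show that the execution stays private even if every pruning decision and audit value of every other example is revealed.

Two facts drive the proof. First, the effect of $*$ on the leverage of a pruned index $i$ is at most twice the rise in the leverage of $*$ when $i$ leaves. These effects telescope, however long the cascade is. Second, the total squared effect of $*$ on the fits is controlled by its own energy, which the audits bound. Appendix C gives the full argument and completes the proof of Proposition 2.2.

## 4 Private Agnostic Learning

Let $\psi:\mathcal X\to\mathbb R^D$ be an efficiently computable feature map. Say that $\psi$ *$(\alpha,R)$-approximates* $\mathcal C$ under a marginal $\mu$ if two conditions hold:

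- $\Pr_\mu[\|\psi(X)\|>R]\le\alpha$;
- for every $c\in\mathcal C$, some $u$ with $\|u\|\le R$ has $\mathbb E_\mu|\langle u,\psi(X)\rangle-c(X)|\le\alpha$.

**Theorem 4.1 (DP agnostic learner for unknown marginals).** *There is an $(\varepsilon,\delta)$-DP learner that is given $\psi$ and $R$, but neither $\mathcal C$ nor $\mu$, and has the sample size and running time of Theorem 2.1. Whenever $\psi$ $(\alpha,R)$-approximates $\mathcal C$ under the marginal, its error is at most $\mathrm{OPT}+3\alpha$ with probability at least $1-\beta$.*

*Proof.* Replace $\psi(x)$ by $0$ when its norm exceeds $R$. The best weight vector then has absolute loss at most $2\,\mathrm{OPT}+2\alpha$. Theorem 2.1 returns $h$ with absolute loss at most $2\,\mathrm{OPT}+3\alpha$.

We round as in Kalai et al. (2008) and Racca et al. (2026). Split $[-1,1]$ into $\lceil1/\alpha\rceil$ equal intervals and use their midpoints as thresholds. For $z\in[-1,1]$ and $y=\pm1$, the fraction of thresholds $t$ with $\operatorname{sign}(z-t)\ne y$ is at most $|z-y|/2+\alpha/2$. So some threshold has error at most $\mathrm{OPT}+2\alpha$. Select one on fresh data by Fact B.5. ∎

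For log-concave marginals, the coefficient bound holds automatically.

**Corollary 4.2.** *Let $\mu$ be an unknown log-concave distribution on $\mathbb R^d$. Suppose its mean has norm at most $B$ and its covariance has eigenvalues in $[B^{-2},B^2]$, where $B\ge2$. Suppose every $c\in\mathcal C$ is within $\alpha$ in $L_1(\mu)$ of a polynomial of degree at most $p$, where $p\ge1$. With $D=\binom{d+p}p$, the class $\mathcal C$ can be learned with $(\varepsilon,\delta)$-DP to error $\mathrm{OPT}+3\alpha$ from*
$$n=\widetilde O\left(\Big(\frac D{\alpha^2}+\frac D{\alpha\varepsilon}\Big)\,p\log B\right)$$
*examples, in time $\mathrm{poly}(n)$.*

*Proof.* Let $\psi$ list the monomials of degree at most $p$. By Markov's inequality, $\|\psi(X)\|\le(dB/\alpha)^{O(p)}$ except with probability $\alpha$. The approximating polynomials have $L_1(\mu)$ norm at most $2$, so Lemma B.6 bounds their coefficients by $(dpB)^{O(p)}$. Apply Theorem 4.1. ∎

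If $p\le d$, then $p\le\log_2D$ and the factor $p$ is logarithmic. The corollary applies, for example, to the following.

- Halfspaces under unknown Gaussians, with $p=O(\alpha^{-2})$ (Diakonikolas et al., 2010).
- Halfspaces under unknown log-concave marginals, with $p=e^{O(1/\alpha)}$ (Kalai et al., 2008; Racca et al., 2026).
- Intersections of $k$ halfspaces under unknown Gaussians, with $p=O(\alpha^{-2}\log k\cdot\mathrm{polylog}(1/\alpha))$ (Klivans et al., 2008; Pesenti et al., 2026).

## 5 Lower Bounds

**Theorem 5.1.** *Consider any $(\varepsilon,\delta)$-DP algorithm, efficient or not, that meets the accuracy guarantee of Theorem 2.1 for the absolute loss.*

1. *If $\alpha,\beta\le1/8$, $\delta\le\varepsilon$ and $R\ge\sqrt D$, then $n=\Omega\big(D/\alpha^2+D/(\alpha\varepsilon)\big)$.*
2. *There is a constant $c>0$ such that, if $D=2$, $\alpha,\beta\le c$, $\varepsilon\le0.1$ and $\delta\le c/(n^2\log n)$, then $n=\Omega(\log^*R)$.*

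*Proof.* Part 1 is the standard private Assouad argument (Acharya et al., 2021). Draw $b\in\{\pm1\}^D$ uniformly. Let $x$ be a uniformly random basis vector $\mathbf e_j$, and let $y\in\{\pm1\}$ have mean $4\alpha b_j$. The excess loss is $\frac{4\alpha}D\sum_j(1-b_jh(\mathbf e_j))\le 8\alpha$, so its expectation is at most $2\alpha$. Hence, for some $j$, the output laws given $b_j=1$ and $b_j=-1$ are at total variation distance at least $1/2$.

Pinsker's inequality bounds this distance by $O(\alpha\sqrt{n/D})$. The two samples can also be coupled to differ in $4\alpha n/D$ examples on average. So the distance is at most $(\varepsilon+\delta)4\alpha n/D$. These two bounds give part 1.

For part 2, we reduce from learning thresholds on $\{1,\dots,N\}$, where the positive points form a prefix. Let $G$ be a large constant and let $k=1024$. Draw independent uniform digits $s_1,\dots,s_N\in\{0,1/k,\dots,(k-1)/k\}$, and put
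$$t_j=\sum_{i<j}s_iG^{-i},\qquad x_j=G^j(1,-t_j),\qquad R=2G^N .$$
Map a positive example $j$ to $(x_j,s_j)$ and a negative example to $(0,0)$. The vector $u=(t_{N+1},1)$ has loss at most $1/(G-1)$. Run the regression algorithm, and classify $j$ as positive if $|h(x_j)-s_j|<1/(2k)$.

With probability $1-\beta$, the false negatives have mass at most $2k(\alpha+1/(G-1))\le1/32$. For a negative point $j$, the digit $s_j$ is independent of $(h,x_j)$. So $j$ is a false positive with probability at most $1/k$. By Markov's inequality, the false positives have mass at most $1/32$, except with probability $1/32$. Fact B.7 now gives $n=\Omega(\log^*N)$. ∎

## 6 Conclusion and Open Problems

Efficient private $L_1$ regression needs neither a known marginal nor a well-conditioned basis. For $\varepsilon\ge\alpha$, its sample complexity equals the non-private one up to logarithmic factors.

Three questions remain. The dependence on $R$ lies between $\log^*R$ and $\log R$, and we do not know whether the former is compatible with a sample size linear in $D$. We also do not know whether an efficient algorithm can reach our rate with a single clipped linear function. Finally, it would be interesting to obtain the same rate under pure differential privacy.

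## Appendix A: Other Related Work

**Private regression and estimation.** The closest algorithms are those of Brown, Hopkins and Smith (2023), Kuditipudi et al. (2023) and Brown et al. (2024). They filter outliers and add Gaussian noise shaped by a secret, stable covariance. We take both ideas from this line of work; see also Alabi et al. (2023). Their filters serve to make a mechanism for well-behaved data private on all inputs. Ours must remain accurate while discarding a constant fraction of the data. Anderson et al. (2025) give sample-optimal regression for Gaussian covariates. Chen et al. (2025) study private regression under general covariate distributions, using a privately learned weighting matrix.

**Private halfspaces and linear programs.** In the realizable case, Nissim et al. (2025) learn halfspaces over a grid $X^d$ from $\mathrm{poly}(d)\log^*|X|$ examples, up to lower-order factors. Polynomial-time private linear programming was developed by Kaplan et al. (2025) and Ene et al. (2025). The preprint arXiv:2612.27201 reduces the number of violated constraints to about $d^2/\varepsilon$. These results concern feasible systems of constraints.

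**Borrowed techniques.** Removing high-leverage points, and learning a decision list one region at a time, go back to Blum et al. (1998) and Dunagan and Vempala (2004). The audits adapt the tree mechanism (Dwork et al., 2010; Chan et al., 2011). Retiring an example when its budget is spent follows Feldman and Zrnic (2021). Revealing the decisions about all other examples is the viewpoint of joint differential privacy (Kearns et al., 2014). The potential $\Psi$ is a Moreau envelope, used as in Davis and Drusvyatskiy (2019).

## Appendix B: Auxiliary Results

**Fact B.1 (subsampling; Balle et al., 2018).** Suppose an algorithm is $(\varepsilon,\delta)$-DP under addition or removal, with $\varepsilon\le1$. Running it after keeping each example independently with probability $\pi$ is $(2\pi\varepsilon,\delta)$-DP in the same sense.

**Fact B.2 (private selection; Liu and Talwar, 2019).** Let an $(\varepsilon_1,\delta_1)$-DP algorithm output a candidate with a score. Run it repeatedly on the same data. Stop after each run with probability $\gamma$, and in any case after $t=\lceil\gamma^{-1}\log(1/\delta_2)\rceil$ runs. Returning the best-scoring candidate is $(3\varepsilon_1+3\sqrt{2\delta_1},\,t\sqrt{2\delta_1}+\delta_2)$-DP.

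**Fact B.3 (Feige, 2006).** If $X$ is a sum of independent nonnegative variables, each with mean at most $1$, then $\Pr[X<\mathbb EX+1]\ge1/13$.

**Fact B.4 (generalization; Bassily et al., 2016).** Let $\varepsilon<1/3$, $\delta<\varepsilon/4$ and $n\ge\varepsilon^{-2}\log(4\varepsilon/\delta)$. Suppose an $(\varepsilon,\delta)$-DP algorithm maps $n$ i.i.d. examples to a $[0,1]$-valued function. Its empirical and population means differ by at most $18\varepsilon$, except with probability $\delta/\varepsilon$.

**Fact B.5 (validation; McSherry and Talwar, 2007, with Hoeffding's inequality).** Fix $k$ predictors with losses in $[0,2]$. Given $O\big((\alpha^{-2}+(\alpha\varepsilon)^{-1})\log(k/\beta)\big)$ fresh examples, the exponential mechanism is $\varepsilon$-DP and, with probability $1-\beta$, selects one whose population loss is within $\alpha$ of the best.

**Lemma B.6.** *For $\mu$ as in Corollary 4.2, a polynomial $Q$ of degree at most $p$ has coefficient norm at most $(dpB)^{O(p)}\|Q\|_{L_1(\mu)}$.*

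*Proof.* Passing to isotropic coordinates changes coefficient norms by a factor $(dB)^{O(p)}$, so assume $\mu$ is isotropic. Its density is then at least $2^{-8d}$ on the ball of radius $1/9$ (Lovász and Vempala, 2007, Theorem 5.14). Hence $\mu\ge(Cd)^{-d}\upsilon$, where $\upsilon$ is uniform on $[-a,a]^d$ with $a=1/(9\sqrt d)$.

Carbery and Wright (2001) show that $\|Q\|_{L_k(\mu)}\le(Ckp)^p\|Q\|_{L_1(\mu)}$ for log-concave $\mu$ and $k\ge1$. Therefore
$$\|Q\|_{L_2(\upsilon)}\le\|Q\|_{L_{2d}(\upsilon)}\le\sqrt{Cd}\,\|Q\|_{L_{2d}(\mu)}\le(2dp)^{O(p)}\|Q\|_{L_1(\mu)}.$$
Expand $Q$ in the orthonormal product Legendre basis of $\upsilon$. There are at most $(d+1)^p$ terms, and each basis polynomial has coefficient norm at most $(C/a)^p$. ∎

**Fact B.7 (Alon et al., 2019).** Suppose a possibly improper learner for thresholds on $N$ points has error at most $1/16$ with probability at least $15/16$. If it uses $n$ examples and is $(0.1,c/(n^2\log n))$-DP, for a small constant $c$, then $n=\Omega(\log^*N)$.

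## Appendix C: Privacy of Partial Regression

### C.1 Two Lemmas

An index of large leverage can distort many draws before it is pruned. The first lemma shows that we may nevertheless pretend it leaves at once.

**Lemma C.1.** *If $*\in A$ and $q_*(A)\ge3\theta$, then the outputs of $\mathsf{Prune}(A)$ and $\mathsf{Prune}(A\setminus\{*\})$ are within total variation distance $ne^{-\lambda}$.*

*Proof.* Realize $\mathsf{Prune}$ in continuous time, with a stopping clock of rate $1$. Give each index a Poisson clock of rate $e^\lambda$, with independent uniform marks in $[0,e^\lambda]$. An index is removed when its clock rings with a mark below its current weight.

Weights increase when the active set shrinks. So if $B\subseteq B'$, sharing the clocks and marks gives a coupling in which $\mathsf{Prune}(B)\subseteq\mathsf{Prune}(B')$.

In $\mathsf{Prune}(A)$, the weight of $*$ stays at $e^\lambda$. Thus $*$ is removed before the stop, except with probability at most $e^{-\lambda}$. At that moment the process restarts from a subset of $A\setminus\{*\}$. By monotonicity,
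$$\mathbb E|\mathsf{Prune}(A)|\le\mathbb E|\mathsf{Prune}(A\setminus\{*\})|+ne^{-\lambda}.$$
Under the coupling, $\mathsf{Prune}(A\setminus\{*\})\subseteq\mathsf{Prune}(A)$. Hence the two sets differ with probability at most $ne^{-\lambda}$. ∎

The second lemma is a form of Rényi composition in which the cost of a step may depend on its outcome. Fix $\kappa\ge1$. Say that densities $p,p'$ with the same support have *cost* $c(\cdot)\ge0$ if
$$\int p^{1+\kappa}(p')^{-\kappa}e^{-\kappa^2c}\le1,$$
and the same holds with $p$ and $p'$ exchanged.

**Lemma C.2.**

1. *Let $\mathsf P,\mathsf Q$ be laws of a sequence of bounded length. Suppose their conditional laws at each step have costs that sum to at most $V$ along every sequence. Then $\mathsf P(E)\le e^{\kappa V+\lambda/\kappa}\mathsf Q(E)+e^{-\lambda}$ for every event $E$, and symmetrically.*
2. *If $p'(i)\propto p(i)e^{\zeta_i}$ and $\kappa|\zeta_i|\le1/10$ for all $i$, then $c(i)=3\zeta_i^2$ is a cost.*
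3. *Let $v$ be a unit vector and let $0\le\kappa q\le1/10$. The laws $\mathcal N(0,I)$ and $\mathcal N(b,I-qvv^\top)$ have cost $O(\|b\|^2+q^2)$.*

*Proof.* For part 1, integrate one step at a time, starting from the last. This gives $\mathbb E_{\mathsf P}(d\mathsf P/d\mathsf Q)^\kappa\le e^{\kappa^2V}$. Now apply Markov's inequality.

For part 2, the integral equals $(\mathbb E_pe^\zeta)^\kappa\,\mathbb E_pe^{-\kappa\zeta-3\kappa^2\zeta^2}$. For $|x|\le1/10$, we have $e^x\le1+x+x^2$ and $e^{-x-3x^2}\le1-x-x^2$. So the integral is at most $\exp((\kappa-\kappa^2)\mathbb E_p\zeta^2)\le1$. Exchanging $p$ and $p'$ only negates $\zeta$.

For part 3, the integral factors over an orthonormal basis containing $v$. For $p=\mathcal N(b,v_1)$ and $p'=\mathcal N(0,v_0)$, put $\bar v=(1+\kappa)v_0-\kappa v_1$. Then
$$\log\int p^{1+\kappa}(p')^{-\kappa}=\frac{\kappa(1+\kappa)b^2}{2\bar v}+\frac{(1+\kappa)\log v_0-\kappa\log v_1-\log\bar v}2 .$$
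The second term vanishes when $v_0=v_1$. When $\{v_0,v_1\}=\{1,1-q\}$, its first-order terms in $q$ cancel, leaving $O(\kappa^2q^2)$. ∎

### C.2 Proof of Privacy in Proposition 2.2

Let $S$ contain the index $*$, and let $S^-$ be $S$ without it. We may assume $C_1\ge1$. Set $\kappa=\theta^{-1/2}\lambda^{-2}$, which is at least $1$.

**The transcript.** The transcript lists the following items in order of occurrence:

- the draws of $\mathsf{Prune}$, including $\mathsf{stop}$, except a draw of $*$;
- the audit values $Y_{i,I}$ for $i\ne*$;
- the coefficients $\gamma_{s,k}$ and the released vectors.

The output is obtained from the transcript by post-processing. A prefix of the transcript determines the iterates $W_r$, the subgradients, and the set $B$ of active indices other than $*$. Write $B_s$ for this set at the fit of step $s$.

Given the same transcript, let $w_s$ and $w_s^-$ be the fits in the runs on $S$ and $S^-$. Put $\Delta_s=w_s-w_s^-$. This is zero unless $*$ is active at step $s$.

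**A modified run on $S$.** We make three changes.

1. Before each draw of $\mathsf{Prune}$, remove $*$ if its leverage is at least $3\theta$. This happens at most once. By Lemma C.1, it changes the output law by at most $ne^{-\lambda}$.
2. After each audit, remove $*$ if its accumulated energy exceeds $\lambda^3$. As in Lemma 3.1(1), this has an effect only if an audit value of $*$ deviates from its mean by more than $\lambda$.
3. Draw $g_{r,k}$ from its conditional law under $S^-$ whenever
$$\Big\|\sum_{s\in I_r}\gamma_{s,k}\Delta_s\Big\|^2_{B_{rn}}>\lambda\sum_{s\in I_r}\|\Delta_s\|^2_{B_{rn}}.$$
A centered Gaussian vector $G$ satisfies $\Pr[\|G\|^2>\lambda\,\mathbb E\|G\|^2]\le2e^{-\lambda/4}$, which bounds the probability of each such event.

Together, these change the output law by at most $\nu/10$ in total variation.

Implement each draw in two parts. A uniform coin first decides whether $*$ is drawn. An element of $B\cup\{\mathsf{stop}\}$ is then drawn according to the weights current at that point. Fix all these coins and all the audit noise of $*$. The time at which $*$ leaves is now determined by the preceding transcript. We bound the costs for every fixed choice, and average at the end.

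**Cost of pruning.** A draw made after $*$ has left has the same law in both runs. Otherwise, the active set is $A=B\cup\{*\}$, and $q_*(A)<3\theta$ by change 1. Put $\rho_i=x_i^\top H_A^{-1}x_*$. The Sherman–Morrison formula gives
$$q_i(B)-q_i(A)=\frac{\rho_i^2}{1-q_*(A)},\qquad q_*(A\setminus\{i\})-q_*(A)=\frac{\rho_i^2}{1-q_i(A)}\ge\rho_i^2.\tag{9}$$

Let $\zeta_i$ be the log-ratio of the weights of $i$ under $B$ and under $A$, and let $\zeta_{\mathsf{stop}}=0$. The first identity gives $0\le\zeta_i\le2\lambda\rho_i^2/\theta$. If $q_i(A)\ge3\theta$, both weights are capped and $\zeta_i=0$. Otherwise, $\rho_i^2\le q_i(A)q_*(A)\le9\theta^2$. In either case $\zeta_i\le18\lambda\theta$, so Lemma C.2(2) applies.

Now consider all indices drawn while $*$ is active, over all calls of $\mathsf{Prune}$. The leverage of $*$ never decreases, and it is below $3\theta$ just before the last of these draws. By the second identity in (9), the values $\rho_i^2$ of the earlier draws sum to at most $3\theta$. Hence $\sum\zeta_i\le6\lambda+18\lambda\theta\le7\lambda$. The total cost of pruning is
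$$3\sum\zeta_i^2=O(\lambda^2\theta).$$

**Difference between the fits.** Suppose $*$ is active at step $s$. Subtracting the two normal equations gives
$$H_{B_s}\Delta_s=(a_*-\langle w_s,x_*\rangle)\,x_*.$$
Also, $x_*^\top H_{B_s}^{-1}x_*=q_*(A_s)/(1-q_*(A_s))\le4\theta$. So $\|\Delta_s\|_{B_s}^2\le8\theta(1+\langle w_s,x_*\rangle^2)$. By change 2, the total energy of $*$ is at most $\lambda^3+1$. Therefore, along every transcript,
$$\frac1M\sum_{s=1}^M\|\Delta_s\|^2_{B_s}=O(\lambda^3\theta).\tag{10}$$

**Cost of audits.** An index audited on $I$ is active throughout $I$. By the triangle inequality, the two mean vectors of $(Y_{i,I})_{i\ne*}$ are at squared distance at most
$$\frac1M\sum_{s\in I}\sum_{i\in B_s}\langle\Delta_s,x_i\rangle^2\le\frac1M\sum_{s\in I}\|\Delta_s\|_{B_s}^2 .$$
Each step lies in at most $1+\log_2M\le\lambda$ audited intervals. By (10) and Lemma C.2(3), the audits cost $O(\lambda^4\theta)$ in total.

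**Cost of releases.** Given $W_r$, releasing $W_{r+1}$ is equivalent to releasing $(W_r-W_{r+1})/\eta$. Condition on the $\gamma_{s,k}$, which have the same law in both runs. Multiply each released vector of round $r$ by $(\theta H_{B_{rn}})^{1/2}$.

Under $S^-$, each vector is now Gaussian with identity covariance. Under $S$, its covariance is $I-qvv^\top$ for a unit vector $v$ and some $0\le q<3\theta$. Its two means differ by a vector $b$ with
$$\|b\|^2\le\frac{\lambda\theta}n\sum_{s\in I_r}\|\Delta_s\|^2_{B_s}.$$
For $f_{r,k}$ this is trivial. For the descent step it follows from convexity, and for $g_{r,k}$ from change 3. The last two cases also use $H_{B_{rn}}\preceq H_{B_s}$.

Each round has $2\lambda+1$ releases, and $\theta T\le2$. By (10) and Lemma C.2(3), their total cost is
$$O(\lambda)\cdot\big(T\theta^2+\lambda\theta T\cdot\lambda^3\theta\big)=O(\lambda^5\theta).$$

**Putting it together.** The costs sum to at most $V=O(\lambda^5\theta)$ along every transcript. Lemma C.2(1) gives the privacy parameter
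$$\kappa V+\lambda/\kappa=O(\lambda^3\sqrt\theta),$$
with additive term $e^{-\lambda}$, in both directions. Averaging over the fixed randomness of $*$ preserves these inequalities. Undoing the three changes keeps the additive term below $\nu$. Hence $\mathsf{Partial}_\theta$ is $(\varepsilon_\theta,\nu)$-DP under addition or removal, for $C_1$ large enough. ∎

## References

- J. Acharya, Z. Sun, H. Zhang. Differentially private Assouad, Fano, and Le Cam. ALT 2021.
- D. Alabi, P. Kothari, P. Tankala, P. Venkat, F. Zhang. Privately estimating a Gaussian: efficient, robust, and optimal. STOC 2023.
- N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC 2019.
- P. Anderson, A. Bakshi, M. Majid, S. Tiegel. Sample-optimal private regression in polynomial time. STOC 2025.
- B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling. NeurIPS 2018.
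- R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization. FOCS 2014.
- R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. STOC 2016.
- R. Bassily, V. Feldman, K. Talwar, A. Thakurta. Private stochastic convex optimization with optimal rates. NeurIPS 2019.
- A. Blum, A. Frieze, R. Kannan, S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. Algorithmica, 1998.
- G. Brown, S. Hopkins, A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. COLT 2023.
- G. Brown, J. Hayase, S. Hopkins, W. Kong, X. Liu, S. Oh, J. Perdomo, A. Smith. Insufficient statistics perturbation: stable estimators for private least squares. COLT 2024.
- A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett., 2001.
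- T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.
- F. Chen, J. Li, A. Rakhlin, D. Simchi-Levi. Beyond covariance matrix: the statistical complexity of private linear regression. Preprint, 2025.
- D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM J. Optim., 2019.
- I. Diakonikolas, D. Kane, J. Nelson. Bounded independence fools degree-2 threshold functions. FOCS 2010.
- J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. JCSS, 2004.
- C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.
- A. Ene, H. L. Nguyen, T. D. Nguyen, A. Vladu. Solving linear programs with differential privacy. RANDOM 2025.
- U. Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. SIAM J. Comput., 2006.
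- V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS 2021.
- A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. SIAM J. Comput., 2008.
- G. Kamath, A. Mouzakis, V. Singhal. New lower bounds for private estimation and a generalized fingerprinting lemma. NeurIPS 2022.
- H. Kaplan, Y. Mansour, S. Moran, U. Stemmer, N. Tur. On differentially private linear algebra. STOC 2025.
- M. Kearns, M. Pai, A. Roth, J. Ullman. Mechanism design in large games: incentives and privacy. ITCS 2014.
- A. Klivans, R. O'Donnell, R. Servedio. Learning geometric concepts via Gaussian surface area. FOCS 2008.
- R. Kuditipudi, J. Duchi, S. Haque. A pretty fast algorithm for adaptive private mean estimation. COLT 2023.
- J. Liu, K. Talwar. Private selection from private candidates. STOC 2019.
- L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms, 2007.
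- F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
- S. Narayanan. Better and simpler lower bounds for differentially private statistical estimation. Preprint, 2024.
- K. Nissim, E. Tsfadia, C. Yan. Differentially private quasi-concave optimization: bypassing the lower bound and application to geometric problems. arXiv:2504.19001, 2025.
- L. Pesenti, L. Slot, M. Wiedmer. Agnostic learning in (almost) optimal time via Gaussian surface area. arXiv:2603.06027, 2026.
- G. Racca, A. Sanyal, V. Singhal. Privacy for free in efficient agnostic halfspace learning. arXiv:2611.05208, 2026.
- An improved rescaled perceptron algorithm for differentially private linear programming. arXiv:2612.27201, 2026.
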